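# Extended states below the percolation threshold in the partially disordered Anderson model of large degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Anderson model on the $d$-regular tree, the local limit of random regular graphs, in which a fraction $\beta$ of the sites carries disorder of strength $W$ and the others are clean. For large $d$ we determine, to leading order, when extended states survive the limit $W\to\infty$. The critical curve was predicted to be the percolation threshold of the clean sites, $1-\beta=1/(d-1)$. We prove that it is instead
$$1-\beta=(1+o(1))\,\frac{\pi^2}{4\,d\ln^2 d},\qquad d\to\infty .$$
With fewer clean sites, the spectrum is pure point at strong disorder. With more, there is absolutely continuous spectrum however large $W$ is, even when all clean clusters are finite. The constant is the same for the box distribution and for a class of even, compactly supported densities peaked at zero. Near the critical curve we also obtain the asymptotic mobility edges and the probability that a particle escapes from a clean site.

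## 1 Introduction

The Anderson model on a regular tree is the standard setting in which both sides of the localization transition can be analysed [1]. Its finite version, on the random regular graph (RRG), serves as a model of Fock space in the spirit of [2]. Localization at strong disorder [3] and extended states at weak disorder [4] are both proved. For large branching number $K=d-1$, and a density of height $1/W$, the transition occurs at $W\simeq4K\ln K$. This was established by Bapst [5] and refined by Aggarwal and Lopatto [6], using the resonant delocalization criterion of Aizenman and Warzel [7]. See [8] for the RRG.

Valba and Gorsky [9] observed that delocalized states can persist at every $W$ if a fraction $p=1-\beta$ of the sites is left clean. Kochergin, Khaymovich, Valba and Gorsky [10] asked for the region of the $(d,\beta)$ plane where this happens. They dropped the Green functions of the disordered ("dirty") sites, which are of order $1/W$, from the cavity equations. This leaves the graph of clean sites and predicts the critical curve $p=1/K$. In that picture, isolated clean sites and clean pairs carry localized states at $E=0$ and $E=\pm1$.

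In this paper we show that, for large degree, the critical fraction is smaller by a factor of order $\ln^2K$, and we find its exact asymptotics. The extended states that survive longest as $p$ decreases lie in the band formed by the isolated clean sites.

The heuristic reason is as follows. At $W=\infty$ all isolated clean sites have energy zero. At finite $W$ each is shifted by its dirty neighbours by a random amount of order $K/W$. Two of them with a common dirty neighbour are coupled by a hopping of order $1/W$. The ratio of hopping to disorder does not depend on $W$, and each clean site has about $pK^2$ such partners. So the terms of order $1/W$ define an Anderson model with a transition of its own.

Earlier rigorous work does not cover this regime. The criteria of [7], on which [5, 6] rest, need a potential with a bounded density, whereas ours has an atom. For quantum bond percolation on trees, absolutely continuous spectrum is known well above the percolation threshold [11, 12], and Becker and Oltman [13] proved that it is absent just above that threshold. Here a large finite potential moves the threshold in the opposite direction. The failure of strong-disorder localization near eigenvalues of the clean part is known for specially arranged deterministic clean sets, in trimmed models [14, 15] and mosaic chains [16]. Our clean sites are placed independently at random.

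Section 2 defines the model and states the results. Section 3 derives the critical curve. Section 4 gives consequences for finite graphs, both sparse and extremely dense, and Section 5 concludes. The appendices prove a local limit theorem for the self-energy and the form of the resonance criterion that we need.

## 2 Phase diagram of the partially disordered model

### 2.1 The model

Let $A$ be the adjacency operator of the tree of degree $d=K+1$, and let
$$H=A+V .$$
Independently for each site $x$, with probability $p=1-\beta<1$ the site is *clean* and $V_x=0$. Otherwise it is *dirty* and $V_x=W\xi_x$, where $\xi_x$ has a fixed density $\rho$. We assume throughout that

- $\rho$ is even, is supported in some interval $[-r,r]$, is Lipschitz near $0$, and satisfies $\rho\le\rho(0)=1$;
- $W\ge K\ln K$.

The normalization $\rho(0)=1$ fixes the unit of $W$. The box distribution on $[-\frac12,\frac12]$ used in [9, 10] is included. Put
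$$L=\ln K,\qquad p_*=\frac{\pi^2}{4KL^2},\qquad W_*=4KL,\qquad \gamma=\frac{\pi K}{W},\qquad \mathcal L(E)=\frac1{1+(E/\gamma)^2}.$$
We call an interval *extended* if, almost surely, it lies in the spectrum of $H$ and the spectrum there is purely absolutely continuous.

### 2.2 Critical curve and mobility edges

**Theorem 1 (critical curve).** *For each $\varepsilon\in(0,1)$ there is $K_0$ such that the following holds for $K\ge K_0$.*

*(i) If $p\le(1-\varepsilon)p_*$ and $W\ge2W_*/\varepsilon$, then $H$ almost surely has only pure point spectrum.*

*(ii) If $(1+\varepsilon)p_*\le p<1$, then for every $W\ge K\ln K$ the operator $H$ almost surely has nonempty absolutely continuous spectrum.*

Near this curve the phase diagram is governed by one function,
$$\Lambda(E)=\frac{W_*}{W}+\frac p{p_*}\,\mathcal L(E).\tag{1}$$

**Theorem 2 (mobility edges).** *For each $B>0$ and $\varepsilon\in(0,1)$ there is $K_0$ such that the following holds for $K\ge K_0$, $p\le Bp_*$ and all $W\ge K\ln K$.*

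*(i) Almost surely, $H$ has only pure point spectrum in $\{E:\Lambda(E)<1-\varepsilon\}$.*

*(ii) The interval $\{|E|<K:\Lambda(E)>1+\varepsilon\}$ is extended.*

For a fixed ratio $p/p_*<1$, the critical disorder is therefore asymptotic to $W_*/(1-p/p_*)$. For a fixed ratio $p/p_*>1$ and $W\gg W_*$, the mobility edges are at
$$E\simeq\pm\frac{\pi K}{W}\sqrt{\frac p{p_*}-1}.$$
Further extended states appear as $p$ grows.

**Theorem 3 (larger clean fractions).**

*(i) Let $\lambda$ be an adjacency eigenvalue of a finite tree, and let $m$ be the least number of vertices of such a tree. For each $B>0$ there are $C_1,K_0$ such that $[\lambda-\gamma,\lambda+\gamma]$ is extended whenever $K\ge K_0$, $W\ge K\ln K$ and $C_1L^{-2/m}\le pK\le B$.*

*(ii) For each $\varepsilon\in(0,1)$ there is $C_2$ with the following property. If $pK\ge C_2$ and $W\ge K\ln K$, then almost surely the absolutely continuous spectrum covers $[-(1-\varepsilon)pK,(1-\varepsilon)pK]$, up to a set of measure at most $C_2$.*

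Part (i) applies to every totally real algebraic integer $\lambda$ [17]. For example, the bands at $\pm1$ are extended when $C_1/\ln K\le pK\le 1$, so they too open below percolation. Part (ii) reaches far beyond the edges $\pm2\sqrt{pK}$ proposed in [10]. It is the analogue of the extended Lifshitz tails of [7].

## 3 Derivation of the critical curve

From now on $K$ is large. Constants $c,C$ depend only on $\rho$ and on the fixed parameters $B,\varepsilon,\lambda$. The symbol $o(1)$ refers to $K\to\infty$ and is uniform in all remaining parameters, in particular in $W$. Constants $c',C'$ may also depend on $K,p,W,E$. We write $\mu_x$ for the spectral measure of $\delta_x$, and $|x|$ for the distance from a root $o$. Standard facts about boundary values and spectral averaging can be found in [18].

### 3.1 Cavity equations

Let $\Gamma_x(z)$ be the diagonal Green function at $x\ne o$ of $H$ restricted to the subtree descending from $x$. Then
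$$\Gamma_x=\Big(V_x-z-\sum_{y\text{ child of }x}\Gamma_y\Big)^{-1}.\tag{2}$$
At a dirty site, $\mathbb P(|\Gamma|>t)\le2/(Wt)$ whatever the values at the children. Hence
$$\mathbb E[\min(|\Gamma|,W)\mid\text{dirty}]\le \frac{C\ln W}W\le \frac CK .$$
By Markov's inequality, among at most $K+1$ siblings,
$$\mathbb P\Big(\sum_{y\text{ dirty}}|\Gamma_y|\ge t\Big)\le \frac Ct\qquad(0<t\le W).\tag{3}$$

Call a real random variable *admissible at $E$* if it results from at least $K$ iterations of (2) at $z=E$, started from i.i.d. real values, almost surely without division by zero. This covers Green functions of deep finite trees, and also real stationary solutions of (2).

**Lemma 1.** *Let $pK\le B$ and $K-\sqrt K\le n\le K+1$. Let $S$ be a sum of $n$ i.i.d. variables admissible at $E$. Let $S^\circ$ be this sum conditioned on all $n$ top sites being dirty.*

*(a) If $|E|\le K$, then $\mathbb P(|S|>W/L)\le CL^2/K$, and $\mathbb P(W|S-y|\le u)\le Cu/K$ for all $y\in\mathbb R$ and $u\ge1$.*

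*(b) If $|E|\le K$, then $S^\circ/\gamma$ converges in law to the standard Cauchy distribution. Uniformly in $y\in\mathbb R$ and $L\le u\le K/L$,*
$$\mathbb P(W|S^\circ-y|\le u)=\frac{2u}{\pi^2K}\big(\mathcal L(y)+o(1)\big).$$

*(c) If $|E|\ge K$, $pK\le\frac12$ and $n\le K$, then $\mathbb P(|S|>K/2)\le C/K$.*

The proof is in Appendix A. Write $F(u)=\mathbb P(W|E+S|\le u)$. Suppose $|E|\le K$ and $n=K\pm1$. Configurations with a clean summand contribute at most $np\cdot Cu/K$ to $F(u)$, by (a) applied to the other summands. So if $pK=o(1)$,
$$F(u)=\frac{2u}{\pi^2K}\big(\mathcal L(E)+o(1)\big),\qquad L\le u\le K/L.\tag{4}$$

### 3.2 The localized side

We will eliminate everything except the dirty sites along a path. The next lemma bounds the resulting chain. It uses the unitary action of Möbius maps on $L^2(\mathbb R)$, a tool employed for random operators in [19]. Define the nonincreasing function
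$$w(u)=L\quad(u<1),\qquad w(u)=\frac{4\ln(Lu)+3}{u}\quad(u\ge1).$$

**Lemma 2.** *Consider a Jacobi matrix on $\{0,\dots,k\}$ with fixed off-diagonal entries of moduli $t_1,\dots,t_k>0$. Let its diagonal entries be $W\xi_i+s_i$, with fixed real $s_i$ and independent $\xi_i$ of density $\rho$. Its inverse $G$ satisfies*
$$\mathbb E\,\frac{|G(k,0)|}{\sqrt{1+G(0,0)^2}}\le C'\prod_{i=1}^k\frac{w(W/t_i)}{1-r/L}.$$

*Proof.* Put $b_k=W\xi_k+s_k$ and $b_{i-1}=W\xi_{i-1}+s_{i-1}-t_i^2/b_i$. The quantity to be averaged equals $f_0(b_0)\prod_{i\ge1}t_i/|b_i|$, where $f_0(b)=(1+b^2)^{-1/2}$.

Let $h_i$ be the density of $b_i$ weighted by $\prod_{j>i}t_j/|b_j|$, and let $\rho_i$ be the density of $W\xi_i+s_i$. A change of variables gives
$$h_k=\rho_k,\qquad h_{i-1}=\rho_{i-1}*J_{t_i}h_i,\qquad (J_th)(y)=\frac t{|y|}\,h(-t^2/y).$$
The operator $J_t$ is unitary on $L^2(\mathbb R)$ and preserves positivity. The expectation we want is $\langle f_0,h_0\rangle$.

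Let $\ell=LW$ and $\chi=\ell^{-1/2}\mathbf 1_{[-\ell/2,\ell/2]}$, and let $X$ be convolution with $\chi$. Since $\chi*\chi(v)=(1-|v|/\ell)_+$, each $\rho_i$ is at most a translate of $\kappa\,\chi*\chi$, where $\kappa^{-1}=W(1-r/L)$. Translations are unitary and commute with $X$. Hence
$$\langle f_0,h_0\rangle\le\kappa\|Xf_0\|_2\prod_{i=1}^k\kappa\|XJ_{t_i}X\|.$$

For a unit vector $f$ we have $\|Xf\|_\infty\le1$ and $\|Xf\|_2\le\sqrt\ell$. In particular $\|XJ_tX\|\le\ell$. For $t\le W$ and unit vectors $f,g$, split the integral $\langle Xf,J_tXg\rangle$ into three regions.

- The region $t^2/\ell\le|y|\le\ell$ contributes at most $\int t\,dy/|y|=4t\ln(\ell/t)$.
- The region $|y|<t^2/\ell$ contributes at most $(2t^2/\ell)^{1/2}\sqrt\ell=\sqrt2\,t$, by Cauchy–Schwarz.
- The region $|y|>\ell$ is mapped to the previous one by $y\mapsto-t^2/y$, and obeys the same bound.

Thus $\|XJ_tX\|\le W\,w(W/t)$ for all $t>0$. ∎

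The values of a solution at clean sites are controlled by its values at dirty sites. Give the dirty sites *rank* $0$. Say that $x$ has rank at most $j+1$ if it has rank at most $j$, or if it has a child $y$ such that $y$ and all children of $y$ have rank at most $j$.

**Lemma 3.** *Let $(K+1)p\le\frac12$ and let $o$ be dirty. Almost surely, all ranks are finite, and $\operatorname{rank}(x)\le\sqrt{|x|}$ for all but finitely many $x$.*

*Proof.* Let $q_j=\mathbb P(\operatorname{rank}(x)>j)$ for $x\ne o$. Then $q_0=p$. Independence of the branches gives $q_{j+1}\le p\,((K+1)q_j)^K$. Hence $(K+1)q_j\le2^{-K^j}$, and the Borel–Cantelli lemma applies. ∎

For a child $y$ of $x$ we have the identity
$$\delta_x=(H-V_y)\delta_y-\sum_{y'\text{ child of }y}\delta_{y'}.\tag{5}$$
By Lemma 3, the vectors $\delta_y$ at dirty sites therefore form a cyclic family. Also, suppose $(H-E)\psi$ vanishes away from $o$. Then $\psi(x)$ is a fixed finite linear combination of the values of $\psi$ at dirty sites in the subtree of $x$, with coefficients at most $(C')^{\operatorname{rank}(x)}$.

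**Proof of Theorem 2(i).** Fix $E$ with $\Lambda(E)<1-\varepsilon$. We discard the countably many $E$ that are, with positive probability, an eigenvalue of $H$ or of its restriction to some finite set. Condition on $o$ being dirty. Let $G_R$ be the Green function at $E$ of the ball of radius $R$, and put
$$\psi_R(x)=\frac{G_R(x,o)}{\sqrt{1+G_R(o,o)^2}}.$$

*Step 1: reduction to clean runs.* Let $x$ be dirty with $|x|\le R-K$. Take the Schur complement onto the dirty sites of the path from $o$ to $x$. Conditionally on everything except the potentials at those sites, it is a Jacobi matrix as in Lemma 2.

Adjacent dirty sites have $t=1$. Two dirty sites separated by a run of $m\ge1$ clean sites have $t=|(M^{-1})_{1m}|$. Here $M$ is the $m\times m$ Jacobi matrix with unit off-diagonal entries and diagonal entries $-E-S_j$. The $S_j$ are independent sums of $K-1$ admissible variables, coming from the side branches. Different runs are independent.

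Let $\vartheta_m$ be the supremum of $\mathbb E\,w(W/t)$ over all such runs of length $m$, with $\vartheta_0=w(W)$. Put $\tau=\varepsilon/4$. Summing over paths and over their patterns of clean sites gives
$$\mathbb E\sum_{\substack{x\text{ dirty}\\|x|\le R-K}}e^{\tau|x|}|\psi_R(x)|\le C'\sum_{k\ge0}\Big[\frac1{1-r/L}\sum_{m\ge0}e^{\tau(m+1)}K^{m+1}p^m\vartheta_m\Big]^k.\tag{6}$$

*Step 2: the weights.* We claim that
$$K\vartheta_0=\frac{W_*}W+o(1),\qquad\vartheta_1\le\frac{4L^2}{\pi^2K}\big(\mathcal L(E)+o(1)\big),\qquad\vartheta_m\le\frac{CmL^2}K\quad(m\ge2).\tag{7}$$
The first relation follows from $W/K\ge L$.

Suppose $|E|\ge K$. By Lemma 1(c), outside an event of probability $Cm/K$ all diagonal entries of $M$ have modulus at least $3$. In that case $t\le\|M^{-1}\|\le1$. So $\vartheta_m\le CmL/K$ for all $m\ge1$, which implies (7).

Suppose $|E|\le K$, and let $F_m(u)=\mathbb P(W/t\le u)$. We use Wegner's argument [20]. Pass from $M-s$ to $M+s$ by changing one diagonal entry at a time. Each change lowers the number of nonpositive eigenvalues by at most one. It does so only if that entry lies in an interval of length $2s$ determined by the other entries. Take $s=2u/W$ and use $t\le\|M^{-1}\|$. Lemma 1(a) then gives $F_m(u)\le Cmu/K$ for $u\ge1$.

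Integration by parts gives
$$\mathbb E\,w(W/t)\le LF_m(1)+\int_1^\infty\frac{4\ln(Lu)}{u^2}F_m(u)\,du .$$
Using $F_m\le1$ for $u\ge K$, we obtain the third bound in (7).

For $m=1$ we have $F_1=F$. By (4), the range $L\le u\le K/L$ contributes
$$\frac{8(\mathcal L(E)+o(1))}{\pi^2K}\int_L^{K/L}\frac{\ln(Lu)}u\,du=\frac{4L^2}{\pi^2K}\big(\mathcal L(E)+o(1)\big).$$
The remaining terms contribute $O(L\ln L/K)$. This proves (7).

*Step 3: conclusion.* Since $pK=O(L^{-2})$, the terms $m\ge2$ in the bracket of (6) sum to $O(L^{-2})$. The bracket is therefore at most
$$e^{2\tau}\Lambda(E)+o(1)\le e^{-\varepsilon/2}+o(1)<1 .$$
So (6) is bounded uniformly in $R$.

By Fatou's lemma, almost surely the weighted sum in (6) stays bounded along a subsequence. Pass to a further subsequence on which $\psi_R$ converges at every dirty site. By (5) it then converges at every site. The limit satisfies
$$(H-E)\psi=\zeta\delta_o,\qquad\zeta^2+\psi(o)^2=1,\qquad\sum_{y\text{ dirty}}e^{\tau|y|}|\psi(y)|<\infty .$$
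By Lemma 3, the sum $\sum_x|\psi(x)|$, with finitely many terms omitted, is at most
$$\sum_{y\text{ dirty}}(|y|+1)(C')^{\sqrt{|y|}}|\psi(y)|<\infty .$$
Thus $\psi\in\ell^2$. Since $E$ is not an eigenvalue, $\zeta\ne0$. It follows that $\int(t-E)^{-2}\mu_o(dt)<\infty$.

The Simon–Wolff theorem [21] states that if this integral is finite for almost every $E$ in an open set, then $\mu_o$ is pure point there for almost every value of $V_o$. By Fubini's theorem, $\mu_o$ is almost surely pure point in $\{\Lambda<1-\varepsilon\}$. The same holds at every dirty site, and these sites form a cyclic family. ∎

### 3.3 The extended side

Call $E$ *regular* if $\Gamma(E+i0)$ almost surely exists and is finite and nonzero. Almost every $E$ is regular. At a regular energy, (2) shows that $q=\mathbb P(\operatorname{Im}\Gamma=0)$ satisfies $q=q^K$. So $q$ is $0$ or $1$.

Let $\Sigma$ be the set of regular energies with $q=0$. At a regular $E\notin\Sigma$ the variable $\Gamma(E+i0)$ is real, and hence admissible.

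**Lemma 4.** *Almost surely, the absolutely continuous part of $\mu_o$ has positive density almost everywhere on $\Sigma$. An interval $I$ of positive length with $|I\setminus\Sigma|=0$ is extended.*

*Proof.* The Green function at a site $y$ is $(V_y-z-S_y(z))^{-1}$, where $S_y$ is a sum of $K+1$ copies of $\Gamma$. This gives the first assertion.

The singular part of $\mu_y$ is carried by the set of $E$ at which $S_y(E+i0)$ is real. This set does not depend on $V_y$, and almost surely it meets $I$ in a Lebesgue null set. As in [7, Proposition 2.2], spectral averaging shows that $\mu_y$ has no singular part in $I$ when $y$ is dirty.

Every vector in the singular subspace of $H$ in $I$ therefore vanishes at all dirty sites. On this invariant subspace $H=A$. Since $A$ has purely absolutely continuous spectrum, the subspace is trivial. ∎

At a regular $E\notin\Sigma$, let $S$ be a sum of $K-1$ independent copies of $\Gamma(E+i0)$. Let $a_1,a_2,\dots$ be independent copies of $V-E-S$, and put
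$$T(a)=\begin{pmatrix}a&-1\\1&0\end{pmatrix},\qquad g_n=T(a_n)\cdots T(a_1).$$

**Lemma 5.** *If $E\notin\Sigma$ is regular and $\mathbb P(|E+S|\le2W/L)>0$, then $\mathbb E\|g_m\|^{-1}\le K^{-m}$ for every $m\ge1$.*

This is a form of the Aizenman–Warzel criterion [7] that allows our potential. It is proved in Appendix B.

**Lemma 6.** *Let $pK\le B$, and let $E\notin\Sigma$ be regular with $|E|\le K$. Suppose that, for some $\alpha\ge0$, we have $F(u)\ge\alpha u/K$ on $[L,K/L]$. Then*
$$(1-o(1))\Big(\frac{W_*}W+2\alpha\,pKL^2\Big)\le1+CpK .$$

*Proof.* Let $\sigma=W/L\ge K$. Given $y_0$, define $y_j=1/(a_j-y_{j-1})$, and put
$$Z_n=\int_{-\sigma}^{\sigma}\mathbb E\big[\,|y_1\cdots y_n|;\ |y_n|\le\sigma\big]\,dy_0 .$$

*Upper bound on $Z_n$.* We have $g_n(1,y_0)^T=(y_1\cdots y_n)^{-1}(1,y_n)^T$. For $g\in SL_2(\mathbb R)$, the singular value decomposition gives
$$\int_{\|v\|=1}\|gv\|^{-1}dv\le \frac{C\ln(2\|g\|)}{\|g\|}.$$
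Lemma 5 applies, by Lemma 1(a). With Jensen's inequality we get, for each $s\in(0,1)$,
$$Z_n\le C'_s\,\mathbb E\|g_n\|^{-s}\le C'_sK^{-sn}.\tag{8}$$

*Lower bound on $Z_n$.* Let $|y_0|\le\sigma$. With probability $1-o(1)$, the first site is dirty and has $|S|\le\sigma$. By continuity of $\rho$ at $0$, the law of $b=a_1-y_0$ restricted to this event has density at least $\kappa=(1-o(1))/W$ on $[-\sigma,\sigma]$. We keep two kinds of step that end in $[-\sigma,\sigma]$.

The first is a single dirty site. Its weight is at least
$$w_1=\kappa\int_{1/\sigma\le|b|\le\sigma}\frac{db}{|b|}=4\kappa\ln\sigma,\qquad\text{so}\qquad Kw_1\ge(1-o(1))\frac{W_*}W .$$

The second is a dirty site followed by a clean one, with $a_2=a=-E-S$. Then $|y_1y_2|=1/|ab-1|$ and $y_2=b/(ab-1)$. Put $U=\sigma|a|$. If $2/U\le|ab-1|\le U/2$, then $|b|\le\sigma$ and $|y_2|\le\sigma$. The integral of $1/|ab-1|$ over these $b$ is $4|a|^{-1}\ln_+(U/2)$. So this step has weight at least
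$$w_2=\kappa Wp\;\mathbb E\,v(W|E+S|),\qquad v(u)=\frac4u\ln_+\frac u{2L}.$$

We have $\mathbb Ev=-\int v'F\,du$. The function $v$ increases only on $[2L,2eL]$, and by Lemma 1(a) this range costs at most $C/K$. The range $[2eL,K/L]$ contributes at least
$$\frac{4\alpha}K\int_{2eL}^{K/L}\ln\frac u{2eL}\,\frac{du}u=(1-o(1))\frac{2\alpha L^2}K .$$
The remaining range contributes a nonnegative amount. Hence $K^2w_2\ge(1-o(1))\,2\alpha pKL^2-CpK$.

Different sequences of steps give different patterns of clean and dirty sites, so their contributions add. For $x>0$ this gives
$$\sum_{n\ge0} Z_nx^n\ge2\sigma\sum_{k\ge0}(w_1x+w_2x^2)^k.$$
By (8), the left side is finite for every $x<K$. Therefore $Kw_1+K^2w_2\le1$. ∎

### 3.4 Completion of the proofs

**Proof of Theorem 2(ii).** Let $E\notin\Sigma$ be regular with $|E|\le K$. By (4), Lemma 6 applies with $\alpha=2\pi^{-2}(\mathcal L(E)-o(1))_+$. Since $pK=o(1)$ and $\Lambda$ is bounded, it gives $\Lambda(E)\le1+o(1)$. So every regular $E$ with $|E|\le K$ and $\Lambda(E)>1+\varepsilon$ lies in $\Sigma$. Now apply Lemma 4. ∎

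**Proof of Theorem 3(i).** Let $\mathcal T$ be a tree on $m$ vertices with eigenvalue $\lambda$, rooted anywhere. By minimality, no proper subtree has this eigenvalue. So the Green functions of all proper descending subtrees are finite at $\lambda$. By the Schur complement formula, those at the children of the root sum to $-\lambda$.

Suppose $E\notin\Sigma$ is regular and $|E-\lambda|\le\gamma$. Consider a clean site with its $K-1$ side branches. Since $pK\le B$, its clean cluster in these branches is a copy of $\mathcal T$ with probability at least $c(pK)^{m-1}$. Given such a cluster, the dirty children of its $m$ sites contribute $m$ independent sums of the type $S^\circ$.

Write $E+S=S^\circ+Y$, where $S^\circ$ is the sum at the root of the cluster. Then $Y$ is a rational function of $E$ and the other $m-1$ sums. It is smooth near $(\lambda,0,\dots,0)$ and vanishes at that point. By Lemma 1(b), and since $\gamma\le\pi/L\to0$, we have $|Y|\le C\gamma$ with probability at least $\frac12$.

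Applying Lemma 1(b) to $S^\circ$ now gives $F(u)\ge c(pK)^{m-1}u/K$ on $[L,K/L]$. Lemma 6 yields $c(pK)^mL^2\le1+CB$, which is false if $C_1$ is large. Hence every regular $E\in[\lambda-\gamma,\lambda+\gamma]$ lies in $\Sigma$, and Lemma 4 applies. ∎

**Proof of Theorem 3(ii).** Put $k=pK$. Taking $C_2$ large makes both $k$ and $K$ large. Let $S_c$ be the part of $S$ coming from clean children. As a function of energy, it is the Stieltjes transform of a positive measure whose mean mass is at most $k$. The weak $L^1$ bound for Stieltjes transforms gives
$$\int\mathbb P(|S_c(E+i0)|>t)\,dE\le Ck/t .$$
So, outside a set of energies of measure at most $C$, we have $\mathbb P(|S_c|>\varepsilon k/8)\le\varepsilon/8$. By (3), the dirty part of $S$ obeys the same bound when $k$ is large.

Take a regular $E$ outside this set, with $|E|\le(1-\varepsilon)k$. Then $1+|E+S|\le(1-\varepsilon/2)k\le W/L$ with probability at least $1-\varepsilon/4$. If $E\notin\Sigma$, the bound $\|T(a)\|\le1+|a|$ gives
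$$K\,\mathbb E\|g_1\|^{-1}\ge k\,\mathbb E\frac1{1+|E+S|}\ge\frac{1-\varepsilon/4}{1-\varepsilon/2}>1 .$$
This contradicts Lemma 5. So $E\in\Sigma$, and Lemma 4 applies. ∎

**Proof of Theorem 1.** In case (i), $\Lambda\le1-\varepsilon/2$ on the whole line, so Theorem 2(i) applies.

In case (ii), Theorem 3(ii) covers $pK\ge B$ for a large constant $B$. Theorem 3(i), with $\lambda=0$ and $m=1$, covers $C_1L^{-2}\le pK\le B$. In the remaining range $p/p_*$ is bounded and $\Lambda(0)>1+\varepsilon$, so Theorem 2(ii) applies. ∎

## 4 Consequences for sparse and dense RRG

Let $H_N$ be the model on a uniformly random $d$-regular graph with $N$ vertices. For fixed $d$ it converges locally to $H$ as $N\to\infty$. The operators are uniformly bounded. Hence the spectral measure at a random vertex converges in law, and so does the evolution from that vertex up to any fixed time.

Start a particle at a random clean site $o$, and define its escape probability by
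$$\Theta=\lim_{R\to\infty}\lim_{T\to\infty}\lim_{N\to\infty}\frac1T\int_0^T\mathbb E\sum_{\operatorname{dist}(x,o)>R}|e^{-itH_N}(x,o)|^2\,dt .$$

**Corollary 1.** *Let $K\to\infty$ with $p/p_*\to a\in(0,\infty)$ and $W_*/W\to\omega\in[0,1)$. If $a+\omega<1$, then $\Theta=0$ for all large $K$. If $a+\omega>1$, then*
$$\Theta\to\frac2\pi\arccos\sqrt{\frac{1-\omega}a}.$$

The case $\omega=0$ allows $W$ to grow arbitrarily fast. For $a>1$ the extended band then shrinks to a point but keeps a fixed share of the spectral weight of a clean site.

*Proof.* By local convergence and Wiener's theorem, $\Theta$ is the mean mass of the continuous part of $\mu_o$, given that $o$ is clean. The first claim follows from Theorem 2(i).

For the second, we find the mean of $\mu_o$ by averaging over a small potential at $o$, a device also used in [22]. Restrict $H$ to a ball of radius $R>K$, and replace $V_o=0$ by a uniform variable on $[-L/W,L/W]$. The eigenvalues seen at $o$ solve $E+S(E)=V_o$ and have weights $1/(1+S'(E))$, where $S$ has $K+1$ terms. By (4), the averaged spectral measure has density
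$$\frac W{2L}F(L)=\frac{\mathcal L(E)+o(1)}{\pi\gamma}\qquad\text{for almost every }|E|\le K,$$
uniformly in $R$.

Let $R\to\infty$. The added potential has norm at most $L/W=o(\gamma)$. By the resolvent identity, removing it does not affect weak limits on the scale $\gamma$. So $\mathbb E[\mu_o\mid o\text{ clean}]$, rescaled by $\gamma$, tends to the standard Cauchy law. By Theorem 2, with $\varepsilon$ arbitrarily small, $\Theta$ tends to the Cauchy mass of $\{x:\omega+a/(1+x^2)>1\}$. This is the stated value. ∎

Our result on extended states also passes to eigenvectors, and through the sparse–dense duality of [10].

**Corollary 2.** *Fix $K,p,W$ and a compact extended interval $I$ of positive length given by Theorem 2(ii) or 3(i). Let $(E_n,\psi_n)$ be orthonormal eigenpairs of $H_N$. As $N\to\infty$, the mean fraction of eigenvalues in $I$ has a positive limit, and*
$$\frac1N\,\mathbb E\sum_{E_n\in I}\sum_x|\psi_n(x)|^4\to0 .$$
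*The same holds on the complementary graph, of degree $N-1-d$, with $I$ replaced by $-1-I$.*

*Proof.* The fraction tends to $\mathbb E\mu_o(I)$, which is positive by Lemma 4. Next,
$$\sum_{E_n\in I}|\psi_n(x)|^4\le(\mu_x\otimes\mu_x)\{(E,E):E\in I\}.$$
The right side is a bounded, weakly upper semicontinuous function of $\mu_x$, and it vanishes almost surely on the tree. This proves the sparse case.

On the complementary graph the Hamiltonian is $\mathbf 1\mathbf 1^T-1-(A-V)$, and $-V$ has the same law as $V$. The term $\mathbf 1\mathbf 1^T$ changes the resolvent by a rank-one matrix of norm at most $2/\operatorname{Im}z$. The mean change of a diagonal entry is thus at most $2/(N\operatorname{Im}z)$. So the local spectral measures converge in law to the image of $\mu_o$ under $E\mapsto-1-E$, and the same argument applies. ∎

## 5 Conclusion

At large degree, the survival of extended states under arbitrarily strong partial disorder is decided by resonances between isolated clean sites. The threshold is $1-\beta\simeq\pi^2/(4d\ln^2d)$, and (1) describes the phase diagram around it. The percolation argument misses these states because they occupy a band of width of order $d/W$, which collapses to a point when the dirty sites are deleted.

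The results are asymptotic in $d$, and $K_0$ is not explicit. They do not locate the threshold at the small degrees simulated in [10], or show that it is a single point at fixed $d$. On finite graphs we take $N\to\infty$ first. There our localization statement concerns the dynamics, and we make no claim about fractal dimensions.

## Appendix A. Cauchy law for the self-energy

We prove Lemma 1.

**A single dirty site.** For real $h$ and $0<\theta\le\frac12$, put
$$f_\theta(h)=\frac1\theta\,\mathbb E\big[1-e^{i\theta/(\xi-h)}\big].$$
Since $|1-e^{i\theta/x}|\le\min(2,\theta/|x|)$ and $\rho\le1$, we have $|f_\theta(h)|\le C\ln(1/\theta)$ for all $h$. Moreover,
$$f_\theta(h)\to\pi\qquad\text{as }(\theta,h)\to(0,0).\tag{9}$$
Indeed, the real part is $\int(1-\cos(1/x))\rho(h+\theta x)\,dx$. By dominated convergence it tends to $\int(1-\cos(1/x))\,dx=\pi$. The imaginary part has modulus at most
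$$\int_0^\infty|\rho(h+x)-\rho(h-x)|\,\frac{dx}x .$$
For small $x_0$, the range $x\le x_0$ contributes $O(x_0)$ by the Lipschitz condition. The range $x>x_0$ contributes an amount tending to zero with $h$, because $\rho$ is even and translation is continuous in $L^1$. This proves (9).

Consequently there is $\theta_0>0$ such that $|1-\theta f_\theta(h)|\le1-\theta$ whenever $\theta,|h|\le\theta_0$.

**Part (a).** At a dirty site, $W\Gamma=1/(\xi-h)$ with $h=(E+S')/W$, where $S'$ is the sum over its children. By (3), with probability at least $c$ the site and all its children are dirty and $|S'|\le K$. On this event $|h|\le2/L$.

Let $\varphi$ be the characteristic function of $W\Gamma$, and $\varphi^\circ$ the same function conditioned on the site being dirty. Averaging first over $\xi$, we obtain
$$|\varphi(\theta)|,\ |\varphi^\circ(\theta)|\le1-c|\theta|\qquad(|\theta|\le\theta_0).\tag{10}$$
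Esseen's concentration inequality [23] now gives, for $u\ge1/\theta_0$,
$$\sup_y\mathbb P(W|S-y|\le u)\le Cu\int_{|\theta|\le1/u}|\varphi(\theta)|^n\,d\theta\le\frac{Cu}K .$$
By monotonicity this extends to $u\ge1$. Only two iterations of (2) were used.

After one more iteration, a clean site therefore satisfies $\mathbb P(|\Gamma|\ge t)\le CW/(Kt)$ for $t\le W$. So $\mathbb E[\min(|\Gamma|,W)\mid\text{clean}]\le CWL/K$. The mean number of clean summands is bounded, and hence
$$\mathbb E\min(|S|,W)\le C+CWL/K\le CWL/K .$$
Markov's inequality gives $\mathbb P(|S|>W/L)\le CL^2/K$. This used three iterations, so it holds for $S'$ as well.

**Part (b).** Fix $s>0$. We have $K(1-\varphi^\circ(s/K))=s\,\mathbb Ef_{s/K}(h)$. Outside an event of probability $CL^2/K$ we have $|h|\le2/L$, and on that event $|f_{s/K}|\le C\ln(K/s)$. So (9) gives
$$\varphi^\circ(s/K)^n\to e^{-\pi|s|}.$$
By conjugation this holds for all real $s$. It is the asserted convergence in law.

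Let $\phi$ be an integrable continuous function with compactly supported Fourier transform, normalized by $\hat\phi(0)=\int\phi$. Fourier inversion gives
$$\mathbb E\,\phi\Big(\frac{W(S^\circ-y)}u\Big)=\frac u{2\pi K}\int\hat\phi\Big(\frac{su}K\Big)e^{-isWy/K}\varphi^\circ(s/K)^n\,ds .$$
Since $u\ge L$, the integrand is supported in $|s|\le\theta_0K$. There (10) bounds it by a constant times $e^{-c|s|}$. Since $u/K\to0$, dominated convergence shows that the right side equals
$$\frac uK\Big(\frac{\hat\phi(0)}{\pi^2+(Wy/K)^2}+o(1)\Big)=\frac u{\pi^2K}\big(\hat\phi(0)\mathcal L(y)+o(1)\big),$$
uniformly in $y$. The indicator of $[-1,1]$ has majorants and minorants of this kind with integrals arbitrarily close to $2$ [24]. This proves (b).

**Part (c).** Let $\pi_j$ be the probability that $\sum_{i\le K}|\Gamma_i|>K/2$ after $j$ iterations. A clean site with $|S'|\le K/2$ has $|\Gamma|\le2/K$, so such sites contribute at most $2$ in total. Applying (3) with $t=K/4$ gives
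$$\pi_{j+1}\le C/K+pK\pi_j .$$
Hence $\pi_j\le2C/K+2^{-j}$, which proves (c) because $j\ge K$. ∎

## Appendix B. The resonance criterion

We prove Lemma 5. The mechanism is that of [7]. In place of the second moment argument used there, we combine conservation of current on the tree (cf. [25]) with an integration over the initial direction of the transfer matrices.

Fix $m$. Choose $\delta>0$ with $K\delta<\mathbb P(|E+S|\le2W/L)$. Then choose $R\ge3$ such that
$$\mathbb P(|a_1|>R)\le\delta,\qquad \mathbb P(|\Gamma(E+i0)|>R)\le\delta/2 .$$
Let $n=km$ and $0<\eta\le1$. In this appendix $c',C'$ may depend on $m,\delta,R$, but not on $k$ or $\eta$.

**Step 1: conservation of current.** Work at $z=E+i\eta$ on the rooted $K$-ary tree. Let $x_0,\dots,x_{n+3}$ be a path from a vertex at depth $n+3$ up to the root. Write $\Gamma_j=\Gamma_{x_j}$ and $Y_j=\operatorname{Im}\Gamma_j$. For $j\ge1$, let $S_j$ be the sum of $\Gamma$ over the $K-1$ children of $x_j$ off the path. Define
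$$u_{-1}=\Gamma_0,\qquad u_0=1,\qquad u_j=(V_{x_j}-z-S_j)u_{j-1}-u_{j-2}.$$
By (2), $\Gamma_j=u_{j-1}/u_j$ and
$$|u_j|^2Y_j=|u_{j-1}|^2(Y_{j-1}+\eta+\operatorname{Im}S_j).$$
It follows that
$$\Phi:=\prod_{j=1}^{n+3}\frac{Y_{j-1}}{Y_{j-1}+\eta+\operatorname{Im}S_j}=\frac{Y_0}{Y_0+\sum_{j=1}^{n+3}|u_{j-1}|^2(\eta+\operatorname{Im}S_j)}.$$
The product is the probability that a killed downward random walk follows this path. Its sum over all $K^{n+3}$ paths is at most one. By symmetry, $\mathbb E\Phi\le K^{-n-3}$.

**Step 2: removing the scale of the imaginary part.** Choose a quantile $q=q(\eta)$ with
$$\mathbb P(\operatorname{Im}\Gamma\le q)\ge1-\delta,\qquad\mathbb P(\operatorname{Im}\Gamma\ge q)\ge\delta .$$
Since $H$ is bounded, $q\ge c'\eta$. Let $a_j$ denote the real limit of $V_{x_j}-z-S_j$ as $\eta\downarrow0$. Define the following events.

- $\mathcal G_0$: $Y_0\ge q$ and $|\Gamma_0(E+i0)|\le R$.
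- $\mathcal G_j$, for $j\ge1$: every child of $x_j$ off the path has $\operatorname{Im}\Gamma\le q$, and $|a_j|\le R$.

These events depend on disjoint sets of potentials. They satisfy $\mathbb P(\mathcal G_0)\ge\delta/2$ and $\mathbb P(\mathcal G_j)\ge1-K\delta$. On their intersection $\mathcal G$ we have $\Phi\ge(1+C'\sum_j|u_j|^2)^{-1}$.

As $\eta\downarrow0$, the $u_j$ and $\Gamma_j$ converge almost surely to real limits. From now on these symbols denote the limits. Bounded convergence gives, for fixed $n$,
$$\limsup_{\eta\downarrow0}\ \mathbb E\,\frac{\mathbf 1_{\mathcal G}}{1+C'\sum_{j=0}^{n+2}u_j^2}\le K^{-n-3}.\tag{11}$$

**Step 3: three dirty sites randomize the direction.** Restrict $\mathcal G_j$ to the case where $x_j$ is dirty and $|E+S_j(E+i0)|\le2W/L$. By the choice of $\delta$, and because $\rho\ge\frac12$ near $0$,
$$\mathbb P(\mathcal G_j,\ a_j\in da)\ge c'\,da\quad\text{on }[-3,3].$$
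We use this for $j=1,2,3$, starting from any value of $\Gamma_0$.

1. With probability at least $c'$ we have $|a_1-\Gamma_0|\ge1$, so that $|\Gamma_1|\le1$.
2. Then $a_2-\Gamma_1$ has density at least $c'$ on $[-2,2]$. So $\Gamma_2$ has density at least $c'/y^2$ on $|y|\ge\frac12$.
3. Then $u_3/u_2=a_3-\Gamma_2$ has density at least $c'/(1+y^2)$ on all of $\mathbb R$.

Thus, on $\mathcal G_0\cap\dots\cap\mathcal G_3$, the direction of $(u_3,u_2)$ has a density bounded below on the projective line. On the same event, $u_0,\dots,u_3$ are bounded by $C'$.

**Step 4: integration over the direction.** Let $v$ be the unit vector along $(u_3,u_2)$. Put
$$h_0=1,\qquad h_j=T(a_{j+3})\cdots T(a_4),\qquad Q=\sum_{j=0}^nh_j^Th_j .$$
On $\mathcal G$, the denominator in (11) is at most $C'v^TQv$. The integral of $1/(v^TQv)$ over the half circle is $\pi/\sqrt{\det Q}$. Since each $h_j$ has determinant one,
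$$\det Q=\frac12\sum_{i,j}\|h_jh_i^{-1}\|_{\rm HS}^2\le(n+1)^2\max_{i,j}\|h_jh_i^{-1}\|^2 .$$

Group the $n=km$ transfer matrices into consecutive products $D_1,\dots,D_k$ of length $m$. Each $D_l$ has the law of $g_m$. A matrix in $SL_2(\mathbb R)$ has norm at least one, equal to the norm of its inverse. So on $\mathcal G$,
$$\max_{i,j}\|h_jh_i^{-1}\|\le(1+R)^{2m}\prod_{l=1}^k\|D_l\|.$$
The blocks, together with their events $\mathcal G_j$, are independent of each other and of everything used in Step 3. Since $\|D_l\|^{-1}\le1$, imposing the events of one block lowers $\mathbb E\|D_l\|^{-1}$ by at most $mK\delta$. Hence (11) gives
$$\frac{c'}{km+1}\big(\mathbb E\|g_m\|^{-1}-mK\delta\big)_+^k\le K^{-km-3}.$$
Take $k$th roots, let $k\to\infty$, and then let $\delta\downarrow0$. This gives $\mathbb E\|g_m\|^{-1}\le K^{-m}$. ∎
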